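\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bbr}{\mathbb{R}}
\newcommand{\abs}[1]{\lvert#1\rvert}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\ri}[1]{\langle#1\rangle^{\diamond}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{On Inductive Q-coverings and the Solvability of\\
Differential Complementarity Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

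\begin{document}
\maketitle

\begin{abstract}
A Q-matrix makes a linear complementarity problem solvable for every right-hand side.
It does not ensure that a differential equation coupled to that problem has a solution.
We determine, in every dimension and with no non-degeneracy assumption, the matrices for which a local solution exists under all continuous, possibly nonlinear, dynamics.
They are the matrices whose complementary cones satisfy a finite inductive covering condition or, equivalently, whose solution map has a lower semicontinuous multiselection.
For every other matrix we construct a smooth finite-dimensional system with no solution.
The matrices that satisfy the condition form an open set, and this set contains every Q-matrix outside a proper algebraic subset.
Static and dynamic solvability therefore coincide for almost every matrix.
The equivalence with lower semicontinuity extends to arbitrary closed-valued constraints, provided that compact vector fields on Hilbert space are allowed.
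This is a converse to the existence theorem of Bressan and \L{}ojasiewicz.
\end{abstract}

\paragraph{AMS/MSC.} 90C33, 34A60, 54C65, 52C35.

\section*{Introduction}
Let $M$ be a real $n\times n$ matrix and let $q\in\bbr^n$.
A solution of the \emph{linear complementarity problem} LCP$(q,M)$ is a pair of vectors $w,z\geq 0$ with $w-Mz=q$ and $w.z=0$ (cf.~\cite{CPS}).
The matrix is a \emph{Q-matrix} if every $q$ has a solution, and a \emph{P-matrix} if every $q$ has exactly one.
It is \emph{non-degenerate} if none of its principal minors vanishes.
In models of circuits, contacts and hybrid controllers, $q$ depends on a state that is itself driven by $z$.
One then faces the \emph{differential complementarity system}
\begin{equation}\label{eq:dcs}
\dot x=f(t,x,z),\qquad w-Mz=g(t,x),\qquad w,z\geq 0,\quad w.z=0,\qquad x(0)=x_0,
\end{equation}
where $x$ ranges over a Euclidean space of any dimension.
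A \emph{solution} on $[0,T]$ consists of an absolutely continuous $x$ and bounded measurable $w,z$ that satisfy~\eqref{eq:dcs} almost everywhere.
A \emph{local solution} is a solution on $[0,T]$ for some $T>0$.
We ask for the dynamic counterpart of the class of Q-matrices: for which $M$ does~\eqref{eq:dcs} have a local solution for all continuous $f$ and $g$?

Taking $g$ constant shows that $M$ must be a Q-matrix.
If $M$ is a P-matrix, then $z$ is a Lipschitz function of $q$ and~\eqref{eq:dcs} is an ordinary differential equation.
Between these two classes, the existence results we know of need additional structure.
Some use monotonicity, passivity, or convex solution sets with $f$ affine in $z$; see~\cite{PangStewart} and the survey~\cite{BrogliatoTanwani}.
Others use linear time-invariant data, as in~\cite{HSW}.
Linear systems built on Q-matrices are considered in~\cite{Kozaily}, and the effect of the cone geometry on equilibria in~\cite{MCF}.
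The difficulty is that the solution sets of a Q-matrix may be disconnected, and their components appear and vanish as $q$ moves.
The dynamics can push $q$ against a wall from both sides, while no solution on the wall lets it slide.
For differential inclusions with non-convex values, \cite{Bressan} and~\cite{Lojasiewicz} proved existence under lower semicontinuity, a property that the solution map loses as soon as one of its branches vanishes.

Our starting point is the geometric study of Q-matrices in~\cite{GK}.
There, a generator is called \emph{self surrounded} if the complementary cones rooted at it cover one of its neighborhoods, and this property is shown to be a covering problem of smaller dimension.
Ghorbal and Kozaily use it to characterize the Q-matrices of order $3$.
They also point out that covering is not inductive, since the generators of a Q-matrix need not be self surrounded.
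In order $4$, surrounding all generators no longer implies covering~\cite{Morris}, and the non-degenerate Q-matrices do not form an open set~\cite{KellyWatson}.
We apply self surrounding recursively to faces of all dimensions, and require only that each vector lie inside \emph{some} good face.
The resulting condition is open, it agrees with the Q-property almost everywhere, and it answers the question above.

Section~\ref{sec:inductive} defines the condition; the matrices satisfying it are called \emph{inductive Q-matrices}.
Section~\ref{sec:existence} derives solutions from it.
Section~\ref{sec:obstructions} builds systems without solutions when it fails.
Section~\ref{sec:generic} compares it with the Q-property and with degree theory.

\textbf{Contributions.}
Theorem~\ref{thm:main} shows that $M$ is an inductive Q-matrix if and only if~\eqref{eq:dcs} has a local solution for all continuous data, if and only if the solution map has a lower semicontinuous multiselection.
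Its necessity part uses dynamics that are nonlinear in $z$, and this cannot be avoided (Example~\ref{ex:relay}).
Theorem~\ref{thm:generic} shows that every Q-matrix outside an explicit proper algebraic set is inductive.
Corollary~\ref{coro:open} shows that the inductive Q-matrices form an open set.
Theorem~\ref{thm:existence} also gives local solutions when $M$ depends continuously on the state and is initially inductive, and global solutions for a constant inductive $M$ under linear growth.
Theorem~\ref{thm:general} treats an arbitrary constraint with closed values: a lower semicontinuous multiselection is necessary and sufficient for the local solvability of all systems with a compact vector field on $\ell^2$.

\section{Inductive Q-covering}\label{sec:inductive}
Let $a_1,\dotsc,a_{2n}$ be the columns of $A_M=\begin{pmatrix}I&-M\end{pmatrix}$.
A \emph{face} is a set $\sigma\subseteq\{1,\dotsc,2n\}$, possibly empty, that contains no pair $\{i,n+i\}$.
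We write $(\sigma)$, $\la\sigma\ra$ and $\ri{\sigma}$ for the sets of combinations of the $a_i$, $i\in\sigma$, with arbitrary, nonnegative and positive coefficients respectively.
All three equal $\{0\}$ when $\sigma=\emptyset$.
Faces are sets of indices, so distinct faces may span the same cone.
The cones $\la\sigma\ra$ with $\abs{\sigma}=n$ are the \emph{complementary cones}; such a cone is \emph{full} if $(\sigma)=\bbr^n$.
With $u=(w,z)$, the solutions of LCP$(q,M)$ form the closed set
\[
S_M(q)=\{u\in\bbr^{2n}_+ : A_Mu=q \text{ and } \supp u \text{ is a face}\}\enspace.
\]
For faces $\sigma\subseteq\tau$, let
\[
V(\sigma,\tau)=\{v\in\bbr^{2n} : v_i=0 \text{ for } i\notin\tau,\ v_i>0\text{ for } i\in\tau\setminus\sigma\}\enspace.
\]
Then $A_MV(\sigma,\tau)=(\sigma)+\ri{\tau}$, which reduces to $(\sigma)$ when $\tau=\sigma$.
These are the directions in which $q$ can move while a solution with support $\sigma$ turns into a nearby solution with support $\tau$.

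\begin{definition}[Self surrounding]\label{def:self}
A face $\sigma$ is \emph{self surrounded} if the sets $(\sigma)+\la\tau\ra$, where $\tau$ ranges over the faces containing $\sigma$, cover $\bbr^n$.
\end{definition}

The empty face is self surrounded exactly when $M$ is a Q-matrix.
For a single nonzero generator, Definition~\ref{def:self} agrees with the notion of Ghorbal and Kozaily, by~\cite[Proposition 8]{GK}.

\begin{definition}[Persistence]\label{def:persistent}
A face $\sigma$ is \emph{persistent} if every $d\in\bbr^n\setminus(\sigma)$ belongs to $(\sigma)+\ri{\tau}$ for some persistent face $\tau\supsetneq\sigma$.
The matrix $M$ is an \emph{inductive Q-matrix} if the empty face is persistent, that is, if the sets $\ri{\tau}$ with $\tau$ persistent and non-empty cover $\bbr^n\setminus\{0\}$.
\end{definition}

The definition is a downward recursion on $\abs{\sigma}$.
A face with $n$ elements is persistent if and only if its cone is full.
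A face with $n-1$ elements is persistent if and only if it spans a hyperplane that strictly separates the missing pair of generators.
Each step tests whether finitely many sets defined by linear equations and inequalities cover $\bbr^n$.
The condition is therefore decidable for rational $M$, and it defines a semi-algebraic set of matrices.

\begin{lemma}\label{lem:family}
Persistent faces are self surrounded.
Moreover, let $\calF$ be a family of faces such that
\begin{equation}\label{eq:family}
\bbr^n=\bigcup_{\tau\in\calF,\ \tau\supseteq\sigma}A_MV(\sigma,\tau)\qquad\text{for every }\sigma\in\calF\enspace.
\end{equation}
Then every member of $\calF$ is persistent.
\end{lemma}
\begin{proof}
The first claim holds because $\ri{\tau}\subseteq\la\tau\ra$.
For the second, a vector outside $(\sigma)$ can only be covered in~\eqref{eq:family} by some $\tau\supsetneq\sigma$, and $\tau$ is persistent by downward induction.
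\end{proof}

\begin{remark}\label{rq:local}
Given a face $\sigma$, let $\alpha=\{i\leq n: n+i\in\sigma\}$ and $\beta=\{i\leq n: i\notin\sigma,\ n+i\notin\sigma\}$.
If $M_{\alpha\alpha}$ is non-singular, we call
$M/\sigma=M_{\beta\beta}-M_{\beta\alpha}M_{\alpha\alpha}^{-1}M_{\alpha\beta}$
the \emph{local matrix} of $\sigma$.
The map $d\mapsto d_\beta-M_{\beta\alpha}M_{\alpha\alpha}^{-1}d_\alpha$ has kernel $(\sigma)$, and it sends the pairs $a_i,a_{n+i}$, $i\in\beta$, to the columns of $A_{M/\sigma}$.
For faces containing $\sigma$, both definitions depend only on vectors modulo $(\sigma)$.
Hence $\sigma$ is self surrounded if and only if $M/\sigma$ is a Q-matrix, and persistent if and only if $M/\sigma$ is an inductive Q-matrix.
The matrix of order $0$ counts as both.
\end{remark}

A set-valued map $\Phi$ is \emph{lower semicontinuous} (lsc) if $\dist(u,\Phi(p_k))\to0$ whenever $p_k\to p$ and $u\in\Phi(p)$.
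Empty values are allowed, with $\dist(u,\emptyset)=\infty$.
A \emph{multiselection} of a set-valued map $S$ is a map $\Phi$ with $\emptyset\neq\Phi(q)\subseteq S(q)$ for all $q$.
Definition~\ref{def:persistent} is a combinatorial form of a procedure from selection theory, in which the points where lower semicontinuity fails are discarded repeatedly; see~\cite{Brown}.

\section{Existence}\label{sec:existence}

\subsection{Stability}
We first show that a solution with persistent support survives small changes of both $q$ and $M$.
No independence of the generators is assumed.

\begin{proposition}\label{prop:stable}
Let $\calF$ be the family of persistent faces of $M$.
There are a neighborhood $\mathcal N$ of $M$ and a constant $c$ with the following property.
For all $N\in\mathcal N$, $\sigma\in\calF$ and $d\in\bbr^n$, there are $\rho\in\calF$ containing $\sigma$ and $v\in V(\sigma,\rho)$ such that $A_Nv=d$ and $\norm{v}\leq c\norm{d}$.
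\end{proposition}
\begin{proof}
As $\calF$ is finite, it is enough to find $\mathcal N$ and $c$ for each $\sigma$.
We use downward induction on $\abs{\sigma}$.
If the claim fails for $\sigma$, there are $N_k\to M$ and vectors $d_k$ that have no representation of the required form with $\norm{v}\leq k\norm{d_k}$.

Choose $\sigma_0\subseteq\sigma$ indexing a basis of $(\sigma)$.
For large $k$, the columns of $A_{N_k}$ indexed by $\sigma_0$ are independent, and their span $L_k$ tends to $(\sigma)$.
Write
\[
d_k=A_{N_k}b_k+r_k,\qquad \supp b_k\subseteq\sigma_0,\quad r_k\perp L_k\enspace.
\]
Then $\norm{r_k}\leq\norm{d_k}$ and $\norm{b_k}\leq c_0\norm{d_k}$, with $c_0$ independent of $k$.
Since $b_k\in V(\sigma,\sigma)$, we must have $r_k\neq0$ for large $k$.
Along a subsequence, $r_k/\norm{r_k}$ tends to a unit vector $d$ orthogonal to $(\sigma)$.
By persistence, $d=A_Mv$ with $v\in V(\sigma,\tau)$, $\tau\in\calF$ and $\tau\supsetneq\sigma$.
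(When $\abs{\sigma}=n$ this is already a contradiction.)

The vectors $r_k/\norm{r_k}-A_{N_k}v$ tend to zero.
By the induction hypothesis for $\tau$, they can be written $A_{N_k}v_k$ with $v_k\in V(\tau,\rho_k)$, $\rho_k\in\calF$ and $v_k\to0$.
For large $k$, the coordinates of $v+v_k$ in $\tau\setminus\sigma$ are positive, so $v+v_k\in V(\sigma,\rho_k)$.
The vector $b_k+\norm{r_k}(v+v_k)$ then belongs to $V(\sigma,\rho_k)$, is mapped to $d_k$ by $A_{N_k}$, and has norm at most $(c_0+\norm{v}+1)\norm{d_k}$.
This contradicts the choice of $d_k$.
\end{proof}

\begin{corollary}\label{coro:open}
The inductive Q-matrices form an open set.
The map
\[
\Phi(M,q)=\{u\in S_M(q):\supp u\text{ is persistent for }M\}
\]
is lsc jointly in $(M,q)$.
If $M$ is an inductive Q-matrix, there is a constant $c$ such that $\Phi(M,q)$ contains a vector of norm at most $c\norm{q}$ for every $q$.
\end{corollary}
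\begin{proof}
By Proposition~\ref{prop:stable} and Lemma~\ref{lem:family}, the persistent faces of $M$ remain persistent for all $N\in\mathcal N$.
Applied to the empty face, this gives openness.
Next, let $u\in\Phi(M,q)$ have support $\sigma$, and let $(N_k,q_k)\to(M,q)$.
Proposition~\ref{prop:stable}, applied to $q_k-A_{N_k}u\to0$, gives $v_k\in V(\sigma,\rho_k)$ with $v_k\to0$.
For large $k$, the vector $u+v_k$ is nonnegative with support $\rho_k$, so it belongs to $\Phi(N_k,q_k)$.
The last claim is the case $\sigma=\emptyset$, $N=M$ of the proposition.
\end{proof}

\subsection{Trajectories}
Let $X$ be a Euclidean space or $\ell^2$.
We call $f:\bbr\times X\times\bbr^m\to X$ \emph{compact} if it is continuous and maps bounded sets to relatively compact sets.
In finite dimension this just means continuous.
The next lemma is the theorem of~\cite{Bressan} and~\cite{Lojasiewicz} in the form we need.
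We recall the standard argument, which goes back to~\cite{AntosiewiczCellina}.

It uses the following selection theorem of~\cite{Fryszkowski}.
Call $H\subseteq L^1([0,T],\bbr^m)$ \emph{decomposable} if $1_Eu+(1-1_E)u'\in H$ for all $u,u'\in H$ and all measurable $E$.
Then every lsc map from a compact metric space to the non-empty closed decomposable subsets of $L^1([0,T],\bbr^m)$ has a continuous single-valued selection.

\begin{lemma}\label{lem:lsc}
Let $f$ be compact, and let $\Psi$ be an lsc map from $\bbr\times X$ to subsets of $\bbr^m$ with $\Psi(0,x_0)\neq\emptyset$.
Then there are $T>0$, a continuous $x$ and a bounded measurable $u$ on $[0,T]$ such that
$x(t)=x_0+\int_0^tf(t',x(t'),u(t'))\,dt'$ for all $t$, and $u(t)\in\overline{\Psi(t,x(t))}$ for almost all $t$.
\end{lemma}
\begin{proof}
Let $B$ be an open ball meeting $\Psi(0,x_0)$.
The map $\Psi_B=\overline{\Psi\cap B}$ is lsc, and for some $r>0$ it has non-empty compact values whenever $\abs{t},\norm{x-x_0}\leq r$.
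Let $D$ be the closed convex hull of $0$ and of the values of $f$ at such $(t,x)$ and at $u\in\overline B$.
It is compact.
Choose $0<T\leq r$ such that $T\norm{v}\leq r$ for all $v\in D$.
The curves $x:[0,T]\to X$ with $x(0)=x_0$ and $x(t)-x(t')\in(t-t')D$ for $t'\leq t$ form a convex set $K$, which is compact for the uniform norm by the Arzel\`a--Ascoli theorem.

For $x\in K$, the map $t\mapsto\Psi_B(t,x(t))$ is lsc, hence measurable.
Its measurable selections form a non-empty closed decomposable set $H(x)\subseteq L^1$.
If $x_k\to x$ and $u\in H(x)$, choose measurably a point $u_k(t)\in\Psi_B(t,x_k(t))$ nearest to $u(t)$.
Then $u_k\to u$ almost everywhere, hence in $L^1$.
Thus $H$ is lsc and has a continuous selection $h$.
The map $x\mapsto x_0+\int_0^{\,\cdot}f(t,x(t),h(x)(t))\,dt$ sends $K$ to $K$ and is continuous by dominated convergence.
Schauder's theorem provides a fixed point.
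\end{proof}

\begin{theorem}\label{thm:existence}
Let $f$ and $g$ be continuous, and let $x_0$ be arbitrary.
\begin{enumerate}
\item If $M$ is an inductive Q-matrix, then~\eqref{eq:dcs} has a local solution.
The same holds when $M$ is a continuous function of $(t,x)$ and $M(0,x_0)$ is an inductive Q-matrix.
\item If $M$ is a constant inductive Q-matrix, and $\norm{f}\leq\kappa(1+\norm{x}+\norm{z})$ and $\norm{g}\leq\kappa(1+\norm{x})$ for a constant $\kappa$, then~\eqref{eq:dcs} has a solution on $[0,\infty)$, with $w,z$ bounded on bounded intervals.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, apply Lemma~\ref{lem:lsc} to $\Psi(t,x)=\Phi(M(t,x),g(t,x))$, using Corollary~\ref{coro:open} and the closedness of solution sets.
For the second, use instead
\[
\Psi(t,x)=\{u\in\Phi(M,g(t,x)):\norm{u}<c\norm{g(t,x)}+1\}\enspace,
\]
which is lsc and nowhere empty.
By Zorn's lemma, there is a solution with $u\in\overline\Psi$ on an interval $[0,T)$ that cannot be extended.
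If $T$ were finite, Gronwall's inequality would bound $x$, $u$ and $\dot x$.
Then $x$ would have a limit at $T$, and Lemma~\ref{lem:lsc} would extend the solution.
\end{proof}

\section{Obstructions}\label{sec:obstructions}
Suppose that $M$ is not inductive.
Then there is a vector $q$ each of whose solutions can be destroyed by a finite succession of small moves of $q$.
The moves depend on the solution, while a trajectory may switch between solutions on arbitrary measurable sets of times.
We must encode all the moves in one continuous feedback that withstands such switching.

\subsection{Blockers}
In this subsection $S$ is any map from $\bbr^n$ to subsets of $\bbr^m$, and $S(P)=\bigcup_{q\in P}S(q)$.
A blocker is a system with an input signal $s$.
While $s$ is positive, it keeps $u$ out of a given set by perturbing $q$.
When $s$ vanishes, it leaves $q$ unchanged.

\begin{definition}[Blocker]\label{def:blocker}
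Let $U\subseteq\bbr^m$ be open and let $P\subseteq\bbr^n$.
Let $J$ be a finite or countable set, and give $\bbr^J$ the product topology.
Consider continuous maps
\[
F:\bbr\times\bbr^J\times\bbr\times\bbr^m\to\bbr^J,\qquad G:\bbr\times\bbr^J\times\bbr\to\bbr^n
\]
such that $G(t,\xi,0)=0$, and $F(t,\xi,s,u)\in[-1,1]^J$ whenever $0\leq s\leq1$.
A \emph{run over $P$} is a triple of functions $s,u,\xi$ on an interval $[0,T]$, $0<T\leq1$, where $s$ is continuous with values in $[0,1]$, $u$ is measurable, the coordinates of $\xi$ are absolutely continuous, $\xi(0)=0$, and
\[
\dot\xi=F(t,\xi,s,u)\ \text{ a.e.},\qquad u\in S\bigl(P+G(t,\xi,s)\bigr)\ \text{ a.e. on }\{s>0\}\enspace.
\]
The pair $(F,G)$ is a \emph{blocker for $U$ over $P$} if every run over $P$ satisfies $u\notin U$ a.e. on $\{s>0\}$.
It is \emph{smooth} if $J$ is finite and $F,G$ are $C^\infty$.
\end{definition}

A blocker remains one when $U$ or $P$ is made smaller.
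If $U\cap S(P)=\emptyset$, then $J=\emptyset$ and $G=0$ give a smooth blocker.
We will use the standard fact that, for any open subset $U$ of a Euclidean space, there is a $C^\infty$ function $\varphi_U$ with values in $[0,1]$ that is positive exactly on $U$.

The main step is to combine two blockers, of which only one can act at a time.
Ties between them will be broken by a very irregular function.
Such functions are classical~\cite{Jarnik}; we check the required property on a series of Takagi type.

\begin{lemma}\label{lem:wild}
There is a continuous $W:\bbr\to\bbr$ with the following property.
If $h$ is continuous and almost everywhere differentiable on an open subset of $\bbr$, then $\{h=W\}$ has measure zero.
\end{lemma}
\begin{proof}
Let $W(t)=\sum_{j\geq1}10^{-j}\dist(100^jt,\mathbb Z)$.
Suppose that $E=\{h=W\}$ has positive measure, and let $t_0$ be a density point of $E$ where $h$ is differentiable.
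Let $I_k\ni t_0$ be an interval of length $\ell_k=100^{-k}/2$ on which the $k$th term is affine, with slope $\pm10^k$.
For large $k$, there are $t',t''\in E\cap I_k$ with $\abs{t'-t''}\geq\ell_k/2$.
Between these points, the $k$th term varies by at least $10^{-k}/4$.
The earlier terms together vary by at most $\ell_k10^k/9=10^{-k}/18$, and the later ones by at most $\sum_{j>k}10^{-j}/2=10^{-k}/18$.
Hence $\abs{W(t')-W(t'')}\geq\frac5{36}10^{-k}$.
Differentiability at $t_0$ gives $\abs{h(t')-h(t'')}=O(100^{-k})$, a contradiction.
\end{proof}

\begin{proposition}\label{prop:union}
If $U_1$ and $U_2$ have blockers over $P$, then so does $U_1\cup U_2$.
The same holds for smooth blockers.
\end{proposition}
\begin{proof}
Let $(F_j,G_j)$ be a blocker for $U_j$, and put $\varphi_j=\varphi_{U_j}$.
Let $\theta_1,\theta_2:\bbr^3\to[0,1]$ be $C^\infty$ functions of $(t,b,y)$ that are positive exactly on the open sets $\{b+yW(t)>0\}$ and $\{b+yW(t)<0\}$ respectively.
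Take the state $(b,y,\xi_1,\xi_2)$, put $s_j=s\,\theta_j(t,b,y)$, and define
\begin{gather*}
\dot b=s\bigl(\varphi_1(u)-\varphi_2(u)\bigr),\qquad \dot y=s\,\varphi_1(u)\varphi_2(u),\qquad \dot\xi_j=F_j(t,\xi_j,s_j,u),\\
G=G_1(t,\xi_1,s_1)+G_2(t,\xi_2,s_2)\enspace.
\end{gather*}
These maps are smooth if the given ones are, since $W$ enters only through the choice of $\theta_1$ and $\theta_2$.

Consider a run over $P$.
Where $s_1>0$, we have $s>0$ and $s_2=0$, so $G=G_1$.
Thus $(s_1,u,\xi_1)$ is a run of the first blocker, and likewise $(s_2,u,\xi_2)$ is a run of the second.
It follows that
\begin{equation}\label{eq:blocked}
s_1\varphi_1(u)=s_2\varphi_2(u)=0\quad\text{a.e.}
\end{equation}
We have $y\geq0$.
By Lemma~\ref{lem:wild} applied to $h=-b/y$, at almost every time with $y>0$ one of $\theta_1,\theta_2$ is positive.
By~\eqref{eq:blocked}, $\dot y=0$ at almost all such times.
Hence $y\dot y=0$ a.e., and $y$ vanishes identically.

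Now $\theta_1>0$ where $b>0$, and $\theta_2>0$ where $b<0$.
By~\eqref{eq:blocked} again, $b\dot b\leq0$ a.e., so $b$ vanishes identically too.
From $\dot b=\dot y=0$ we get $\varphi_1(u)=\varphi_2(u)$ and $\varphi_1(u)\varphi_2(u)=0$ a.e. on $\{s>0\}$.
Both values are then zero, which means that $u\notin U_1\cup U_2$.
\end{proof}

\subsection{Characterization}
We return to $S=S_M$ and $m=2n$.
For a face $\sigma$, let $U_\sigma=\{u\in\bbr^{2n}:u_i>0\text{ for all }i\in\sigma\}$.

\begin{proposition}\label{prop:faces}
If $\sigma$ is not persistent, then $U_\sigma$ has a smooth blocker over $(\sigma)$.
\end{proposition}
\begin{proof}
We use downward induction on $\abs{\sigma}$.
Let $d\notin(\sigma)$ be a vector for which Definition~\ref{def:persistent} fails.
Let $\tau_1,\dotsc,\tau_k$, with $k\geq0$, be all the faces $\tau\supseteq\sigma$ such that $d\in(\sigma)+\ri{\tau}$.
Each $\tau_j$ strictly contains $\sigma$ and is not persistent.
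Moreover, $P=(\sigma)+\bbr d$ is contained in each $(\tau_j)$.
By the induction hypothesis and Proposition~\ref{prop:union}, the set $U=\bigcup_jU_{\tau_j}$ has a smooth blocker $(F,G)$ over $P$.
This includes the case $k=0$, where $U$ is empty.

Add a scalar state $y$, put $s'=sy^2/(1+y^2)$, and define
\[
\dot y=s\,\varphi_U(u),\qquad\dot\xi=F(t,\xi,s',u),\qquad G'=sd+G(t,\xi,s')\enspace.
\]
Consider a run of this system over $(\sigma)$.
Since $(\sigma)+sd\subseteq P$, the triple $(s',u,\xi)$ is a run of $(F,G)$ over $P$.
Hence $s'\varphi_U(u)=0$ a.e., that is, $y^2\dot y=0$ a.e.
So $y$ and $s'$ vanish identically.
At almost every time with $s>0$, we therefore have
\[
u\notin U\qquad\text{and}\qquad u\in S_M\bigl((\sigma)+sd\bigr)\enspace.
\]
Suppose that $u\in U_\sigma$ at such a time.
Then $\tau=\supp u$ is a face containing $\sigma$, and $d\in(\sigma)+\ri{\tau}$.
Thus $\tau$ is one of the $\tau_j$ and $u\in U$, a contradiction.
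\end{proof}

\begin{theorem}\label{thm:main}
For any real square matrix $M$, the following are equivalent.
\begin{enumerate}
\item[(i)] $M$ is an inductive Q-matrix.
\item[(ii)] $S_M$ has an lsc multiselection.
\item[(iii)] System~\eqref{eq:dcs} has a local solution for every finite state dimension, all continuous $f,g$, and every $x_0$.
\item[(iv)] System~\eqref{eq:dcs} has a local solution for every finite state dimension, every $C^\infty$ map $f=f(x,z)$, every linear map $g=g(x)$, and every $x_0$.
\end{enumerate}
If they fail, some system as in (iv) has no local solution even when unbounded measurable $w,z$ are allowed.
\end{theorem}
\begin{proof}
Corollary~\ref{coro:open} gives (i)$\Rightarrow$(ii).
Lemma~\ref{lem:lsc}, applied to the multiselection composed with $g$, gives (ii)$\Rightarrow$(iii).
Statement (iv) is a special case of (iii).

Suppose that (i) fails.
By Proposition~\ref{prop:faces}, $U_\emptyset=\bbr^{2n}$ has a smooth blocker $(F,G)$ over $\{0\}$.
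Since $u$ cannot avoid $\bbr^{2n}$, this blocker has no run with $s\equiv1$.
Take the state $x=(r,\xi,q)$, the output $g(x)=q$, and the equations
\[
\dot r=1,\qquad\dot\xi=\widehat F,\qquad\dot q=\partial_tG(r,\xi,1)+\partial_\xi G(r,\xi,1)\,\widehat F,
\]
where $\widehat F=F\bigl(r,\xi,1,(Mz+q,z)\bigr)$.
Start from $x_0=(0,0,G(0,0,1))$.
Along any solution, $r=t$, and $q=G(t,\xi,1)$ by the chain rule.
A local solution, with $w,z$ bounded or not, would thus restrict to a run with $s\equiv1$.
\end{proof}

\subsection{Arbitrary Constraints}
The equivalence of (ii) and (iii) does not depend on complementarity, once countably many states are allowed.
Let $S$ be arbitrary again.
The induction over faces is replaced by a passage to the limit.

\begin{lemma}\label{lem:small}
If $U$ has a blocker over $P$ and $\varepsilon>0$, then $U$ has a blocker over $P$ with $\norm{G}\leq\varepsilon$ everywhere.
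\end{lemma}
\begin{proof}
Let $(F,G)$ be a blocker.
The set $K=[0,1]\times[-1,1]^J$ is compact and $G$ vanishes on $K\times\{0\}$.
Hence $\norm{G}\leq\varepsilon$ on $K\times[0,\lambda]$ for some $0<\lambda\leq1$.
Replace $s$ by $\lambda s$ in both maps, and compose $G$ with the radial retraction onto the ball of radius $\varepsilon$.
The bound on $F$ keeps $(t,\xi)$ in $K$, so the retraction has no effect on runs.
\end{proof}

\begin{lemma}\label{lem:limit}
If $q_k\to q$ and $U$ has a blocker over each $\{q_k\}$, then $U$ has a blocker over $\{q\}$.
\end{lemma}
\begin{proof}
Let $(F_k,G_k)$ be a blocker over $\{q_k\}$ with $\norm{G_k}\leq1/k$.
Put $r_k=4^{-k}$ and
\[
R_k=\{(y,s):r_k<y<2r_k,\ s>r_k/2\},\qquad\theta_k=\varphi_{R_k}\enspace.
\]
Choose continuous functions $\chi_k:\bbr^2\to[0,1]$ that equal $1$ on $R_k$ and are supported in the pairwise disjoint sets $\{3r_k/4\leq y\leq5r_k/2,\ s\geq r_k/4\}$.
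Take the state $(y,\xi_1,\xi_2,\dotsc)$ and define
\begin{gather*}
\dot y=s\,\varphi_U(u),\qquad\dot\xi_k=F_k\bigl(t,\xi_k,\theta_k(y,s),u\bigr),\\
G=\sum_k\Bigl(\chi_k(y,s)(q_k-q)+G_k\bigl(t,\xi_k,\theta_k(y,s)\bigr)\Bigr)\enspace.
\end{gather*}
At each point at most one term of the sum is nonzero, and the terms tend uniformly to zero.
So $G$ is continuous, and it vanishes when $s=0$.

Consider a run over $\{q\}$.
Where $(y,s)\in R_k$, we have $s>0$ and $q+G=q_k+G_k$.
Thus $(\theta_k(y,s),u,\xi_k)$ is a run of the $k$th blocker, and $\dot y=0$ at almost every time with $(y,s)\in R_k$.
As $0\leq\dot y\leq s$, it follows that $\dot y\leq r_k/2$ at almost every time with $r_k<y<2r_k$.
Crossing this interval would take at least two units of time, whereas $T\leq1$.
Hence $y<2r_k$ for every $k$, so $y$ vanishes identically and $s\,\varphi_U(u)=0$ a.e.
\end{proof}

\begin{theorem}\label{thm:general}
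Let $S$ be any map from $\bbr^n$ to closed subsets of $\bbr^m$.
Then $S$ has an lsc multiselection if and only if the system
\[
\dot x=f(t,x,u),\qquad u\in S(g(t,x)),\qquad x(0)=x_0
\]
has a local solution with bounded measurable $u$ for every compact $f:\bbr\times\ell^2\times\bbr^m\to\ell^2$, every continuous $g:\bbr\times\ell^2\to\bbr^n$, and every $x_0\in\ell^2$.
\end{theorem}
\begin{proof}
An lsc multiselection yields solutions by Lemma~\ref{lem:lsc}.
Conversely, suppose that all these systems have solutions.
Let $\Psi(q)$ be the complement of the union of all open sets that have a blocker over $\{q\}$.
The complement of $S(q)$ is such a set, so $\Psi(q)\subseteq S(q)$.
By compactness and Proposition~\ref{prop:union}, any open ball whose closure misses $\Psi(q)$ has a blocker over $\{q\}$.

We claim that $\Psi$ is lsc.
Otherwise there are $u\in\Psi(q)$, a sequence $q_k\to q$, and an open ball $B\ni u$ whose closure misses every $\Psi(q_k)$.
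Then $B$ has a blocker over each $\{q_k\}$, hence over $\{q\}$ by Lemma~\ref{lem:limit}.
This contradicts $u\in\Psi(q)$.

It remains to show that $\Psi(q)$ is never empty.
If it is empty, then for each $k\geq1$ the ball $\{\norm{u}<k\}$ has a blocker $(F_k,G_k)$ over $\{q\}$ with $\norm{G_k}\leq1/k$.
Let $s_k:\bbr\to[0,1]$ be continuous and positive exactly on $I_k=(\frac1{k+1},\frac1k)$.
Consider
\[
\dot\xi_k=F_k(t,\xi_k,s_k(t),u),\qquad\xi_k(0)=0,\qquad u\in S\Bigl(q+\sum_kG_k(t,\xi_k,s_k(t))\Bigr)\enspace.
\]
The sum is continuous, as in Lemma~\ref{lem:limit}.
A local solution satisfies $\norm{u}\geq k$ a.e. on $I_k$ for all large $k$, so $u$ is not bounded.

Finally, we place this system in $\ell^2$.
List its scalar states as $\eta_1,\eta_2,\dotsc$, adding constant zero states if necessary, and put $x_i=2^{-i}\eta_i$.
In all right-hand sides, replace $\eta_i$ by the projection of $2^ix_i$ onto $[-1,1]$.
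The projection has no effect for $t\leq1$, because $\abs{\dot x_i}\leq2^{-i}$.
The resulting $g$ is continuous.
The resulting $f$ has continuous coordinates and takes values in the Hilbert cube $\prod_i[-2^{-i},2^{-i}]$, so it is compact.
This contradicts the assumption.
\end{proof}

\section{Generic Q-matrices}\label{sec:generic}

\subsection{Transversality}
A neighborhood of $q$ may be covered by several branches of solutions although no single branch covers one.
We show that this requires an algebraic coincidence among the entries of $M$.
For distinct faces $\tau_1,\dotsc,\tau_k$, consider the linear map
\[
L_M:\bbr^n\times\bbr^{\tau_1}\times\dotsb\times\bbr^{\tau_k}\to(\bbr^n)^k,\qquad(q,v^1,\dotsc,v^k)\mapsto(A_Mv^j-q)_{1\leq j\leq k}\enspace,
\]
where $\bbr^\tau$ is the space of vectors of $\bbr^{2n}$ supported in $\tau$.

\begin{definition}[Genericity]
The matrix $M$ is \emph{generic} if, for every list of distinct faces, the rank of $L_M$ is the maximum of the rank of $L_N$ over all $N\in\bbr^{n\times n}$.
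\end{definition}

There are finitely many lists, so the non-generic matrices form a proper algebraic subset of $\bbr^{n\times n}$, defined over $\mathbb Q$.
It has measure zero and contains no matrix with algebraically independent entries.

Faces can share generators, so their spans cannot be moved independently of one another.
They are nevertheless transversal wherever their relative interiors meet.
After Gale duality, this is close to results of~\cite{Whiteley} on scene analysis and of~\cite{Athanasiadis} on discriminantal arrangements.
We give a direct proof.

\begin{lemma}\label{lem:transversal}
Let $M$ be generic, and let $\tau_1,\dotsc,\tau_k$ be distinct faces such that the sets $\ri{\tau_j}$ have a common point.
Then, for all $h_1,\dotsc,h_k\in\bbr^n$, there is a vector $h$ with $h-h_j\in(\tau_j)$ for every $j$.
\end{lemma}
\begin{proof}
It is enough to show that $L_M$ is onto, since the first component of a preimage of $(-h_1,\dotsc,-h_k)$ is a suitable $h$.
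The orthogonal complement of the range of $L_M$ is
\[
Y=\Bigl\{(y_1,\dotsc,y_k):y_j\perp(\tau_j)\text{ for all }j,\ \sum_jy_j=0\Bigr\}\enspace.
\]
Let $q$ be a common point, and let $u^j=(w^j,z^j)\in S_M(q)$ have support $\tau_j$.
The $z^j$ are distinct, because the $u^j$ are distinct and $w^j=q+Mz^j$.

Fix a matrix $E\in\bbr^{n\times n}$.
By genericity, $L_{M+\varepsilon E}$ has constant rank for small $\varepsilon$, so its kernel varies continuously.
We can therefore choose $p_\varepsilon\in\ker L_{M+\varepsilon E}$ tending to $(q,u^1,\dotsc,u^k)$ as $\varepsilon\to0$.
If $z^j_\varepsilon$ denotes the part of $p_\varepsilon$ that tends to $z^j$, then $L_Mp_\varepsilon=(\varepsilon Ez^j_\varepsilon)_j$.
Take the scalar product with $(y_j)_j\in Y$, divide by $\varepsilon$, and let $\varepsilon\to0$.
This gives $\sum_jy_j.Ez^j=0$.
Since $E$ is arbitrary,
\[
\sum_jz^j_i\,y_j=0\qquad\text{for }i=1,\dotsc,n\enspace.
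\]
In other words, $(z^j_iy_j)_j$ belongs to $Y$ whenever $(y_j)_j$ does.
By iteration and linearity, $(\psi(z^j)y_j)_j\in Y$ for every polynomial $\psi$ in $n$ variables.
Fix $l$, and choose $\psi$ equal to $1$ at $z^l$ and to $0$ at the other $z^j$.
The components of an element of $Y$ sum to zero, so $y_l=0$.
Hence $Y=\{0\}$.
\end{proof}

\begin{theorem}\label{thm:generic}
If $M$ is generic, then every self surrounded face is persistent.
In particular, a generic matrix is a Q-matrix if and only if it is an inductive Q-matrix.
\end{theorem}
\begin{proof}
We use downward induction on $\abs{\sigma}$.
Let $\sigma$ be self surrounded and let $d\notin(\sigma)$.
Let $\tau_1,\dotsc,\tau_k$ be all the faces $\tau\supseteq\sigma$ with $d\in(\sigma)+\ri{\tau}$.
Whenever $d\in(\sigma)+\la\rho\ra$ for a face $\rho\supseteq\sigma$, some $\tau_j$ is contained in $\rho$: it suffices to drop the indices outside $\sigma$ whose coefficient is zero.
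In particular $k\geq1$.
Each $\tau_j$ strictly contains $\sigma$, so by induction we only need one of them to be self surrounded.

Suppose that none is.
For each $j$, choose $h_j$ outside all the sets $(\tau_j)+\la\rho\ra$ with $\rho\supseteq\tau_j$.
For large $\lambda$, the vector $d+\lambda\sum_{i\in\sigma}a_i$ lies in every $\ri{\tau_j}$.
Lemma~\ref{lem:transversal} therefore gives $h$ with $h-h_j\in(\tau_j)$ for all $j$.

Since $\sigma$ is self surrounded, there is a single face $\rho\supseteq\sigma$ such that $d+\varepsilon h\in(\sigma)+\la\rho\ra$ for a sequence of positive $\varepsilon$ tending to zero.
This cone is closed, so it contains $d$, and hence $\tau_j\subseteq\rho$ for some $j$.
As $d\in(\tau_j)$, we obtain
\[
h_j=(h_j-h)-\frac d\varepsilon+\frac{d+\varepsilon h}\varepsilon\in(\tau_j)+\la\rho\ra\enspace,
\]
contrary to the choice of $h_j$.
The last statement follows by taking $\sigma=\emptyset$ and using Lemma~\ref{lem:family}.
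\end{proof}

Together with Theorems~\ref{thm:existence} and~\ref{thm:main}, this gives the following.

\begin{corollary}\label{coro:ae}
Outside a proper algebraic subset of $\bbr^{n\times n}$, a matrix $M$ is a Q-matrix if and only if~\eqref{eq:dcs} has a local solution for all continuous $f,g$ and all $x_0$.
For such a Q-matrix, a global solution exists whenever $f$ and $g$ also have linear growth.
\end{corollary}

\subsection{Special Q-matrices}
Degree theory supplies inductive Q-matrices without any genericity assumption beyond non-degeneracy.
Let $\pi(v)=v^+-Mv^-$, where $v^+$ and $v^-$ are the positive and negative parts of $v\in\bbr^n$.
Then $S_M(q)=\{(v^+,v^-):\pi(v)=q\}$.
For non-degenerate $M$, the map $\pi$ is proper and has finite fibers.
The \emph{degree} of $M$ is the Brouwer degree of $\pi$, which is the sum of the local indices over any fiber.
A solution with $w+z>0$ and $\supp z=\alpha$ has index $\operatorname{sign}\det M_{\alpha\alpha}$ (cf.~\cite[Chapter 6]{CPS}).

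\begin{proposition}\label{prop:degree}
Every non-degenerate matrix of nonzero degree is an inductive Q-matrix.
\end{proposition}
\begin{proof}
Every fiber of $\pi$ contains a point of nonzero index.
Let $v$ be such a point over $q$, and let $B$ be a small ball around $v$ whose closure contains no other point of that fiber.
For $q'$ near $q$, the degree of $\pi$ on $B$ at $q'$ equals the index of $v$.
So $B$ contains a point of nonzero index over $q'$.
The solutions of nonzero index thus form an lsc multiselection, and Theorem~\ref{thm:main} applies.
\end{proof}

This covers all non-degenerate completely Q-matrices in the sense of~\cite{Cottle}, such as those that are strictly copositive or have positive entries.
For these, $z=0$ is the only solution when $q>0$, so the degree is one.
The next two examples show that neither hypothesis of Proposition~\ref{prop:degree} is necessary.

\begin{example}\label{ex:howe}
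Consider the matrix of~\cite{Howe},
\[
M=\begin{pmatrix}-4&3&3&6\\3&-4&3&6\\3&3&-4&6\\6&6&6&-4\end{pmatrix}\enspace.
\]
For distinct $i,j\leq3$, its principal minors on $\{i,j\}$, $\{i,4\}$, $\{i,j,4\}$, $\{1,2,3\}$ and $\{1,2,3,4\}$ are $7$, $-20$, $476$, $98$ and $-5684$.
For $q=-(1,1,1,1)$, the supports of $z$ are the eight sets of the last four kinds, and $w+z>0$ in each case.
The degree is $-3+3+1-1=0$.
The same count gives degree $-1$ for the principal submatrices on $\{1,4\}$ and $\{1,2,4\}$, which are therefore inductive.

Let $q\neq0$ and assume, by symmetry, that $q_1\leq q_2\leq q_3$.
Take a solution with persistent support of the subproblem on $\{1,4\}$, and put $z_2=z_3=0$.
Then $w_j=w_1+7z_1+q_j-q_1\geq0$ for $j=2,3$, so we have a solution for $M$.
If $w_2>0$, then $w_3>0$ and the local matrix is that of the subproblem.
Otherwise $w_1=z_1=0$.
In that case $w_4=0$, as the local matrix $(-4)$ is not inductive.
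If $z_4>0$, the local matrix has diagonal entries $5$ and off-diagonal entries $12$, so it is positive and non-degenerate.
If $z_4=0$, then $q\neq0$ forces $w_3>0$, and the local matrix is the submatrix on $\{1,2,4\}$.
By Remark~\ref{rq:local}, the support is persistent in all cases.
Thus $M$ is inductive, and by Corollary~\ref{coro:open} so is an open set of matrices of degree zero.
\end{example}

\begin{example}\label{ex:gk}
The Q-matrix of~\cite[Example 1]{GK} is the $3\times3$ matrix $M$ for which $-M$ has columns $a=(-2,-4,-3)$, $b=(-1,0,0)$ and $c=(1,1,1)$.
It is degenerate, and $S_M(0)$ is unbounded.
Let $e_1,e_2,e_3$ be the standard basis, and denote faces by their generators.
The identities
\[
c=e_1+e_2+e_3,\quad2b=a+4e_2+3e_3,\quad e_1=a+e_2+3c,\quad e_3=a+2b+4c
\]
show that $c,b,e_1,e_3$ are interior, respectively, to the full cones
\[
\la e_1,e_2,e_3\ra,\quad\la a,e_2,e_3\ra,\quad\la a,e_2,c\ra,\quad\la a,b,c\ra\enspace.
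\]
These four cones contain the two other full complementary cones, $\la e_1,e_2,c\ra$ and $\la a,b,e_3\ra$, so they cover $\bbr^3$.
Their principal minors are positive.
Hence consecutive cones lie on opposite sides of their common facet, and these three facets are persistent.
The relative interiors of $\la e_2,c\ra$, $\la a,b\ra$, $\la e_1,e_2\ra$ and $\la a,e_3\ra$ are interior to the four cones.
So are those of the two remaining facets $\la b,c\ra$ and $\la e_1,e_3\ra$, except along the rays through $b+c=e_2+e_3$ and $2e_1+e_3=a+4c$, which lie inside persistent facets.
Finally, $e_2$ and $a$ have local matrices
$\bigl(\begin{smallmatrix}2&-1\\3&-1\end{smallmatrix}\bigr)$ and
$\bigl(\begin{smallmatrix}-2&1\\-3/2&1/2\end{smallmatrix}\bigr)$,
both non-degenerate of degree one.
So $M$ is an inductive Q-matrix.
\end{example}

Genericity cannot be dropped from Theorem~\ref{thm:generic}, nor weakened to non-degeneracy.
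Indeed, \cite{KellyWatson} gives a non-degenerate Q-matrix of order $4$ that is a limit of matrices that are not Q-matrices.
By Corollary~\ref{coro:open} it is not inductive.
For some Q-matrices, even a scalar system with affine data has no solution.

\begin{example}\label{ex:linear}
Let
\[
M=\begin{pmatrix}1&-1&1\\1&-1&1\\4&-2&1\end{pmatrix},\qquad\dot x=z_1-z_2,\qquad g(x)=(x-1,-1,0),\qquad x_0=0\enspace.
\]
The principal submatrices on $\{1,3\}$ and $\{2,3\}$ are non-degenerate of degree one.
Since $w_1-w_2=q_1-q_2$, a solution of the first subproblem solves LCP$(q,M)$ when $q_1\leq q_2$, and a solution of the second does when $q_2\leq q_1$.
So $M$ is a Q-matrix; this use of equal rows is due to~\cite{MPR}.
In the system, the third row gives $z_3=\max(0,2z_2-4z_1)$, so
\[
w_2=\max(z_1-z_2,\,z_2-3z_1)-1,\qquad w_1=w_2+x\enspace.
\]
If $x>0$ then $z_1=0$, and if $x<0$ then $z_2=0$.
Hence $x\dot x\leq0$, and $x$ must vanish identically.
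But then $z_1=z_2$ a.e., which gives $w_2=-1$.
\end{example}

\begin{example}\label{ex:relay}
The Q-matrix $M=\bigl(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\bigr)$ is not inductive.
The solutions at $q=(-1,-1)$ have supports $\{3\}$, $\{4\}$ and $\{3,4\}$, and none of these faces is self surrounded.
By Theorem~\ref{thm:main}, some smooth system with this positive semidefinite matrix has no solution.
On the other hand, $S_M$ is upper semicontinuous with non-empty compact convex values.
The classical theorem on convex differential inclusions therefore gives a local solution whenever $f,g$ are continuous and $f$ is affine in $z$ (cf.~\cite{PangStewart}).
So statement (iii) of Theorem~\ref{thm:main} cannot be restricted to such $f$.
\end{example}

\section*{Conclusion}
Self surrounding, applied recursively to all faces, decides whether a matrix yields a local solution under every continuous dynamics.
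For generic matrices it also decides the Q-property, so covering is inductive in this sense outside a proper algebraic set.
Several questions are not settled here.
We have not determined whether every non-degenerate matrix in the interior of the set of Q-matrices is inductive.
For dynamics that are affine in $z$, our condition is sufficient for all matrices, but we have shown it to be necessary only for generic ones.
Finally, the systems of Proposition~\ref{prop:faces} may have many states, and we do not know how many are needed as a function of $n$.

\end{document}
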